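# Learnability of Competitive Threshold Models When Only the Winners Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several contagions compete for a node, the data show which one the node adopted. They do not show which others had also passed its thresholds, and the known efficient learner for competitive threshold models needs this information. We study what can be learned without it. With fixed thresholds, the problem is polynomially equivalent to learning an intersection of two halfspaces, a long-standing open problem, for any number $S\ge2$ of cascades. With uniformly random thresholds and total incoming influence at most one, we solve it in polynomial time. The algorithm is proper, handles any number of cascades and any seed distribution, does not know the graph, and needs no margin or precision assumption. It combines a monotonicity inequality for the law of the winner with a separation oracle that resolves arbitrarily close contests.

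## 1 Introduction

Products, opinions and rumors spread through a network in competition with one another. In the competitive linear threshold (CLT) model, a node decides in two phases. It first determines which cascades have reached its thresholds, and it then adopts the strongest of them. Only the second phase leaves a trace: we see what a customer bought, but not what she would have bought had that product been absent. This paper asks whether CLT models can be learned efficiently from time-stamped adoptions alone.

**Motivation and related works.** For one cascade there is nothing to hide. Given activation times, fixed thresholds can be learned by linear programming [Narasimhan et al., 2015], and the random thresholds of Kempe et al. [2003] lead to linear regression [Li et al., 2020]. Competitive versions go back to Borodin et al. [2010]. Wang and Tong [2022] gave a polynomial-time learner for CLT models with fixed thresholds. Their linear program has constraints for the outcome of each phase, so it must be told which cascades qualified and then lost.

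Without the losers, each observation becomes a disjunction: a rival either missed its threshold or was outweighed. Random thresholds do not obviously help. The likelihood is discontinuous in the weights, and accurate weight estimates are not enough, because an exponentially small difference can decide a contest. Moreover, the noise in a comparison of two cascades depends on the unknown positions of the others. Closely related problems are hard for statistical query algorithms. These include learning a halfspace to optimal error under input-dependent noise [Diakonikolas and Kane, 2022] and multiclass linear classification under random noise [Diakonikolas et al., 2025].

**Contribution.** We obtain the following results for winner-only data.

- **Fixed thresholds.** Learning is polynomially equivalent to distribution-free learning of an intersection of two halfspaces (Theorem 1). Whether that is possible in polynomial time remains open [Diakonikolas et al., 2026]. The number of cascades costs only a polynomial factor, so the algorithm of Alman et al. [2026] yields a subexponential learner.
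- **Random thresholds.** If the total influence on each node is at most one, the model is properly learnable in total variation distance, in time polynomial in the numbers of nodes and cascades (Theorem 2). For two cascades, it also suffices to normalize each one separately with inverse-polynomial slack.
- **Techniques.** We prove that a residual vector always points toward the true weights, despite the discontinuities and the dependence between steps (Lemma 3). We then combine comparisons of adjacent cascades into a valid cutting plane without knowing their noise rates (Lemma 5).

Complete proofs are in the supplementary materials.

## 2 Preliminaries

### 2.1 Competitive linear threshold model

There is a set $V$ of $N\ge2$ nodes, and there are $S\ge2$ cascades. Each ordered pair of nodes has a real weight $w^s_{u,v}\ge0$ for each cascade $s$. Non-edges have weight zero. Node $v$ has a threshold $\theta^s_v\in(0,1]$ for each $s$. Let $\psi_t^s$ be the set of $s$-active nodes after step $t$. The dynamics are those of Wang and Tong [2022].

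- **Step 0:** Disjoint seed sets $\psi_0^1,\dots,\psi_0^S$ become active.
- **Step $t=1,\dots,N$:** The *load* of cascade $s$ at an inactive node $v$ is $\sum_{u\in\psi^s_{t-1}}w^s_{u,v}$.
  - **Phase 1:** Cascade $s$ is a *candidate* if its load is at least $\theta_v^s$.
  - **Phase 2:** Cascades are *ranked* by decreasing load, with ties going to the smaller index. The node permanently adopts the first candidate in this ranking, if there is one.

The *outcome* at $v$ in a step is the adopted cascade, or $0$ if there is none.

With **fixed thresholds**, the $\theta_v^s$ are unknown parameters. With **random thresholds**, they are drawn independently and uniformly at the start of each diffusion and are never revealed.

### 2.2 Learning settings

Seeds are drawn from an unknown distribution $\mathcal D$, independently of the thresholds. A sample is a *history* $(\psi^s_t)_{0\le t\le N,\,s\in[S]}$. The learner sees neither the graph nor the candidate sets.

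For fixed thresholds, the learner must output a predictor that maps the seeds to the correct history except with probability $\epsilon$. For random thresholds, it must output weights whose law of histories under $\mathcal D$ is within total variation distance $\epsilon$ of the true law. This also bounds the expected error of the influence function at every node. In both cases the learner may fail with probability $\delta$.

## 3 Learnability analysis

Our results for random thresholds hold under either of two normalizations.

**Assumption 1.** For every $v$, $\sum_u\max_s w^s_{u,v}\le1$.

**Assumption 2.** $S=2$, and $\sum_u w^s_{u,v}\le1-\eta$ for all $v,s$, where $\eta\in(0,1/2]$ is known.

Assumption 1 says that the loads at a node never sum to more than one. When the cascades share their weights, it is the usual normalization of Kempe et al. [2003]. The weighted-cascade instances of Wang and Tong [2022] also satisfy it. Under Assumption 2, "polynomial" includes polynomial dependence on $1/\eta$.

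We first treat fixed thresholds. For random thresholds, we reduce to one node, learn its loads approximately, and then learn its ranking.

### 3.1 Fixed thresholds

**Lemma 1.** *Suppose that $\theta^s_v\ge\theta^r_v$ and that the outcome at $v$ is $s$ or $r$. Then it is $s$ if and only if $s$ is a candidate and is ranked before $r$.*

So any two outcomes are separated by an intersection of two halfspaces, however many other cascades are present.

**Theorem 1.**

*(a) Suppose that intersections of two halfspaces over $\{0,1\}^n$ are PAC learnable in time $T(n,\epsilon,\delta)$. Then fixed-threshold CLT models are learnable in time polynomial in $N,S,1/\epsilon,1/\delta$ and $T(2N,\epsilon',\delta')$, where $\epsilon'=\epsilon/\mathrm{poly}(N,S)$ and $\delta'=\delta/\mathrm{poly}(N,S)$.*

*(b) For any $S\ge2$, a learner for fixed-threshold CLT models on $4n+1$ nodes gives a learner for intersections of two halfspaces over $\{0,1\}^n$, with polynomial overhead.*

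Alman et al. [2026, Theorem 10] achieve $T=\mathrm{poly}(2^{\tilde O(\sqrt n)},1/\epsilon,\log(1/\delta))$. Part (a) therefore gives running time $2^{\tilde O(\sqrt N)}\,\mathrm{poly}(S,1/\epsilon,1/\delta)$.

### 3.2 Random thresholds at one node

Fix a node $v$. Collect its incoming weights in a vector of dimension $d=SN$. The chosen assumption defines a convex polytope $\mathcal W\subset\mathbb R^d$ containing the true vector $w^*$. A superscript $*$ refers to $w^*$.

Run the diffusion with $v$ forbidden to activate. Let $\phi_{t,s}\in\{0,1\}^d$ be the indicator of $\{s\}\times\psi^s_{t-1}$ in that run, and put $\phi_{0,s}=0$. If $v$ is a seed, set all these vectors and all its outcomes to zero. The *exposure sequence* $\phi$ is independent of the thresholds of $v$.

Step $t$ is *open* if all earlier outcomes at $v$ were $0$. At an open step, the learner observes $\phi_t$ and the outcome $y_t$.

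For $w\in\mathcal W$, define the loads, survival probabilities and *hazards*
$$
\zeta^w_{t,s}=\langle w,\phi_{t,s}\rangle,\qquad
P^w_t=\prod_s(1-\zeta^w_{t,s}),\qquad
q^w_{t,s}=\frac{\zeta^w_{t,s}-\zeta^w_{t-1,s}}{1-\zeta^w_{t-1,s}},
$$
with $0/0=0$. Let $\pi^w_t$ be the ranking given by $\zeta^w_t$.

Let $p(q,\pi)$ be the law of the outcome when each $s$ is independently a candidate with probability $q_s$ and the ranking is $\pi$:
$$
p_s(q,\pi)=q_s\prod_{r\text{ before }s}(1-q_r).
$$
This is the random consideration rule of Manzini and Mariotti [2014]. Write $p^w_t=p(q^w_t,\pi^w_t)$. Given $\phi$, step $t$ is open with probability $P^*_{t-1}$, and its outcome then has law $p^*_t$.

We write $\mathbb E_\circ$ for the expected sum over the open steps of one diffusion, and omit $t$ inside it. The load error and the hazard error are
$$
L(w)=\mathbb E_\circ\|\zeta^w-\zeta^*\|_1,\qquad H(w)=\mathbb E_\circ\|q^w-q^*\|_1 .
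$$

**Lemma 2.**

*(a) If each node $v$ is given weights $w_v$, the total variation error of the law of histories is at most $\sum_v\mathbb E_\circ\,\mathrm{TV}(p^{w_v},p^*)$.*

*(b) $\mathrm{TV}(p(q,\pi),p(q',\pi))\le\|q-q'\|_1$.*

*(c) $H(w)\le2\sqrt{N L(w)}$.*

### 3.3 Learning the loads

We follow a residual vector, as in the GLM-tron of Kakade et al. [2011] and the monotone-operator method of Juditsky and Nemirovski [2019]. Those methods take monotonicity of the link as a hypothesis, whereas here it has to be proved. Under Assumption 1, one observed history gives the vector
$$
g(w)=\sum_{t\text{ open}}(N+1-t)\,P^w_{t-1}\sum_{s}\big(\mathbf 1[y_t=s]-p^w_{t,s}\big)\phi_{t,s}. \tag{1}
$$

**Lemma 3.** *Under Assumption 1, for every $w\in\mathcal W$ and every exposure sequence,*
$$
\mathbb E\big[\langle g(w),w^*-w\rangle\,\big|\,\phi\big]\ \ge\ \frac14\sum_{t=1}^N P^*_{t-1}P^w_{t-1}\,\|\zeta^*_t-\zeta^w_t\|_3^3 .
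$$

*Proof sketch.* Move from $w$ to $w^*$ along a line. A change of ranking transfers probability to the cascade whose load grows faster, so every discontinuity has a favorable sign. Between discontinuities, a single step may contribute negatively. Its contribution is bounded below by the increment of a quadratic potential, and these increments telescope.

A modified residual handles Assumption 2. Projected stochastic ascent then gives the following.

**Lemma 4.** *Under either assumption, one can find $\hat w\in\mathcal W$ with $L(\hat w)\le\tau$, with probability $1-\delta$, in time polynomial in $N,S,1/\tau,1/\delta$.*

### 3.4 Learning the ranking

The vector $\hat w$ may still rank every close contest incorrectly. We keep its hazards $\hat q=q^{\hat w}$ and search for weights with the right ranking.

Let $\mathcal R$ be the cone of vectors $u\ge0$ that satisfy
$$
\langle u,\ \mathbf 1_{\{s\}\times A}-\mathbf 1_{\{r\}\times A'}\rangle\ge0
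$$
whenever $A,A'$ are disjoint and nonempty and $w^*$ ranks cascade $s$ with active set $A$ before cascade $r$ with active set $A'$. Then $w^*\in\mathcal R$. We want to separate a trial vector $w$ from $\mathcal R$ whenever its ranking is poor.

Consider one step, and fix $\gamma\in(0,1)$. Call a cascade *heavy* if $\hat q_s\ge\gamma$. Number the heavy cascades $1,\dots,k$ in the order of $\pi^w$, and suppose that their loads under $w$ are distinct. Under the hazards $\hat q$, let $\bar s$ be the expected index of the first heavy candidate, given that there is one. For $1\le j<k$, put
$$
R_j=\frac{1-\hat q_j}{\hat q_j}\mathbf 1[y=j]-\frac{\mathbf 1[y=j+1]}{\hat q_{j+1}},
\qquad
c_j=\sum_{s=j+1}^k(s-\bar s)\,\hat q_s\prod_{j<i<s}(1-\hat q_i),
$$
and define
$$
h=\sum_{j=1}^{k-1}c_jR_j\,\frac{\phi_j-\phi_{j+1}}{\langle w,\phi_j-\phi_{j+1}\rangle}. \tag{2}
$$
For $k\le1$, set $h=0$. Let $e_w$ be the probability that $\pi^w$ and $\pi^*$ select different winners from a candidate set drawn with hazards $\hat q$.

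**Lemma 5.** *We have $0\le c_j\le S$. If $y\sim p(\hat q,\pi^*)$, then*

*(a) $\mathbb E\langle h,u\rangle\ge0$ for every $u\in\mathcal R$;*

*(b) $\mathbb E\langle h,w\rangle\le-e_w+3S^2\gamma$.*

The mean of $R_j$ has the sign of the true comparison between $j$ and $j+1$, but an unknown size. The weights $c_j$ make the $R_j$ add up to $\bar s$ minus the position of the winner in the trial ranking. Ranking errors can only push that position later.

Dividing by the trial margin in (2) follows Chen et al. [2020]. Rescaling the space to remove margin assumptions follows work on noisy halfspaces [Blum et al., 1998; Cohen, 1997; Dunagan and Vempala, 2008]. Using $h$ in the ellipsoid method gives the next lemma.

**Lemma 6.** *For $\sigma,\delta\in(0,1)$ there is $\tau\le\sigma$, with $1/\tau$ polynomial in $N,S,1/\sigma,1/\delta$, such that the following holds. Given $\hat w\in\mathcal W$ with $L(\hat w)\le\tau$, a polynomial-time algorithm finds, with probability $1-\delta$, a vector $w\in\mathcal W$ with $L(w)\le5\sigma$ and $\mathbb E_\circ e_w\le5\sigma$.*

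### 3.5 Generalization performance

**Theorem 2.** *Under Assumption 1, random-threshold CLT models are properly learnable from winner-only histories. For every graph, all admissible real weights and every seed distribution, the algorithm uses $\mathrm{poly}(N,S,1/\epsilon,1/\delta)$ samples and time. With probability $1-\delta$, it outputs a model satisfying the same assumption whose law of histories is within total variation distance $\epsilon$ of the truth. The same holds under Assumption 2, with additional polynomial dependence on $1/\eta$.*

## 4 Further discussions

With fixed thresholds, removing the phase-1 observations from a polynomial-time learner is exactly as difficult as learning two halfspaces. With random thresholds, under either normalization, those observations are unnecessary.

We have not resolved random thresholds with three or more separately normalized cascades whose loads can sum to more than one. Lemma 5 uses no normalization, so the obstacle lies in learning the loads. Our polynomials are also large, and a practical version of the ranking stage would be useful.

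# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

If $s$ is a candidate ranked before $r$, then $r$ cannot win, so the outcome is $s$.

Conversely, suppose $s$ wins, so that it is a candidate. If $r$ were ranked before $s$, its load would be at least that of $s$, and hence at least $\theta^s_v\ge\theta^r_v$. Then $r$ would be an earlier candidate, a contradiction. ∎

### A.2 Proof of Theorem 1

**(a)** We use a one-versus-one reduction. Fix a node $v$, a step $t$ and two distinct outcomes. Condition on the event that $v$ is inactive before step $t$ and has one of these outcomes in step $t$.

If both outcomes are cascades, Lemma 1 shows that one of them is described by an intersection of two halfspaces in the $2N$ indicators of their active sets. If the outcomes are $0$ and $s$, the threshold test for $s$ separates them.

There are at most $K=N^2(S+1)^2$ such problems. If the conditioning event has probability below $\epsilon/K$, any classifier will do. Otherwise, polynomially many histories supply enough conditional examples. Run the assumed learner with accuracy $\epsilon/(4K)$ for both choices of the positive label, enforcing its time bound, and keep the better classifier on a holdout sample. With probability $1-\delta$, every classifier errs on a part of its event that has probability at most $\epsilon/K$.

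The predictor simulates the diffusion. At each inactive node it selects the outcome that wins all its pairwise comparisons, or $0$ if there is no such outcome. At its first mistake the preceding configuration is correct, so a classifier involving the true outcome errs on the true history. This has probability at most $\epsilon$.

**(b)** Let the target be $\{\ell_1\ge0\}\cap\{\ell_2\ge0\}$, with $\ell_1,\ell_2$ affine. Create a node $v$, and one source node for each of the $2n$ literals and each cascade in $\{1,2\}$. Sources have no incoming weight. An input $x$ seeds the sources of its true literals with their respective cascades. Other cascades have no seeds.

For small $\kappa>0$, choose weights $1/(5n)+O(\kappa)$ from the sources so that the two loads at $v$ are
$$
\tfrac15+\kappa\ell_1(x)\qquad\text{and}\qquad\tfrac15+\kappa\ell_1(x)-\kappa\ell_2(x).
$$
These weights are positive and satisfy Assumption 1. Set $\theta_v^1=1/5$ and $\theta_v^2=1/10$.

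Cascade 2 is always a candidate. So in step 1, node $v$ adopts cascade 1 if $\ell_1(x)\ge0$ and $\ell_2(x)\ge0$, and adopts cascade 2 otherwise. A labeled example thus determines a history, and a predicted history determines a label. ∎

### A.3 Proof of Lemma 2

**(a)** Given the history so far, the thresholds of the inactive nodes are independent, and each is uniform above the corresponding load of the preceding step. The next outcomes are therefore independent across nodes, with the laws $p_t$. Couple the two models optimally at each node and step until they first disagree, and take a union bound along the true history.

**(b)** Couple the candidate indicators one cascade at a time.

**(c)** Put $\Delta_t=\zeta^*_t-\zeta^w_t$. The identity $1-\zeta_t=(1-q_t)(1-\zeta_{t-1})$, applied coordinatewise to both models, gives
$$
(1-\zeta^*_{t-1,s})(q^*_{t,s}-q^w_{t,s})=\Delta_{t,s}-(1-q^w_{t,s})\Delta_{t-1,s}. \tag{3}
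$$
Hence $P^*_{t-1}\|q^*_t-q^w_t\|_1\le\|\Delta_t\|_1+\|\Delta_{t-1}\|_1$. The left side is also at most $2P^*_{t-1}$ under either assumption, since $0\le q_{t,s}\le\zeta_{t,s}$. It is therefore at most the geometric mean of the two bounds. By Cauchy–Schwarz and the monotonicity of $P_t^*$,
$$
H(w)\le\mathbb E\sum_t\sqrt{2P^*_{t-1}\big(\|\Delta_t\|_1+\|\Delta_{t-1}\|_1\big)}\le\sqrt{4NL(w)}. \qquad∎
$$

### A.4 Proof of Lemma 3

Fix $\phi$ and put $\Delta_t=\zeta^*_t-\zeta^w_t$. A superscript $\lambda\in[0,1]$ refers to the vector $w+\lambda(w^*-w)\in\mathcal W$. Define the potential
$$
U^\lambda_t=\frac12\sum_s\Delta_{t,s}^2\prod_{j\ne s}(1-\zeta^\lambda_{t,j}).
$$
We claim that, whenever $P^*_{t-1}P^w_{t-1}>0$,
$$
\sum_s\Delta_{t,s}(p^*_{t,s}-p^w_{t,s})\ \ge\ \int_0^1\frac{U^\lambda_t-U^\lambda_{t-1}}{P^\lambda_{t-1}}\,d\lambda. \tag{4}
$$
Write $\Delta=\Delta_t$ and $\Delta^-=\Delta_{t-1}$, and let $M(\lambda)=\sum_s\Delta_sp^\lambda_{t,s}$. The left side of (4) is $M(1)-M(0)$.

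**Jumps.** The ranking changes at finitely many values of $\lambda$, and $M$ is smooth elsewhere. Suppose that a fixed candidate set has winner $r$ at $\lambda_1$ and winner $s$ at $\lambda_2>\lambda_1$. Then the load of $s$ minus the load of $r$ is at most zero at $\lambda_1$ and at least zero at $\lambda_2$. Hence $\Delta_s\ge\Delta_r$. The hazards are continuous in $\lambda$, so all jumps of $M$ are nonnegative.

It remains to show that $P^\lambda_{t-1}M'(\lambda)\ge U^\lambda_t-U^\lambda_{t-1}$ where the ranking is locally constant.

**The derivative.** Fix such a $\lambda$ and number the cascades in ranking order. Abbreviate
$$
a=\zeta^\lambda_{t-1},\quad z=\zeta^\lambda_t,\quad q=q^\lambda_t,\quad P=P^\lambda_{t-1},\quad B_r=\prod_{j\ne r}(1-a_j).
$$
Differentiating $q_r=1-(1-z_r)/(1-a_r)$ gives
$$
P\,\frac{dq_r}{d\lambda}=B_r\big(\Delta_r-(1-q_r)\Delta_r^-\big).
$$

Let $Y_r$ be the outcome when cascade $r$ is removed, and let $\rho_r=\Pr[Y_r\ne0]$. Put $Z_r=0$ if $Y_r=0$, and $Z_r=\Delta_{\max(r,Y_r)}$ otherwise. Assign the value $\Delta_s$ to outcome $s$ and the value $0$ to outcome $0$. Making $r$ a candidate changes the value of the outcome by $\Delta_r-Z_r$. Thus
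$$
G_r:=\frac{\partial M}{\partial q_r}=\Delta_r-\mathbb EZ_r .
$$

We have $2U^\lambda_{t-1}=\sum_rB_r(\Delta_r^-)^2$ and $2U^\lambda_t=\sum_rB_r(1-\rho_r)\Delta_r^2$. Also, $2(1-q_r)\Delta_r^-G_r\le(\Delta_r^-)^2+(1-q_r)G_r^2$. Therefore
$$
\begin{aligned}
2\big(PM'-U^\lambda_t+U^\lambda_{t-1}\big)
&\ge\sum_rB_r\big[2\Delta_rG_r-(1-q_r)G_r^2-(1-\rho_r)\Delta_r^2\big]\\
&=\sum_rB_r\big[\rho_r\Delta_r^2-(\mathbb EZ_r)^2+q_rG_r^2\big].
\end{aligned} \tag{5}
$$

Let $b_r=\mathbb E[Z_r\mid Y_r\ne0]$, with $b_r=0$ if $\rho_r=0$. Then $\mathbb EZ_r=\rho_rb_r$ and $\mathbb EZ_r^2\ge\rho_rb_r^2$. It follows that
$$
\rho_r\Delta_r^2-(\mathbb EZ_r)^2\ge\rho_r(\Delta_r^2-\mathbb EZ_r^2)
$$
and
$$
G_r^2=(1-\rho_r)(\Delta_r^2-\rho_rb_r^2)+\rho_r(\Delta_r-b_r)^2\ge(1-\rho_r)(\Delta_r^2-\mathbb EZ_r^2).
$$
The number $\rho:=\rho_r+q_r(1-\rho_r)=1-\prod_j(1-q_j)$ does not depend on $r$. So (5) is at least $\rho\sum_rB_r(\Delta_r^2-\mathbb EZ_r^2)$.

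Put $\Pi_s=\prod_{j<s}(1-q_j)$. Since
$$
\mathbb EZ_r^2=(1-\Pi_r)\Delta_r^2+\sum_{s>r}\Pr[Y_r=s]\,\Delta_s^2,
$$
we obtain
$$
\sum_rB_r(\Delta_r^2-\mathbb EZ_r^2)=\sum_s\Delta_s^2\Big(B_s\Pi_s-\sum_{r<s}B_r\Pr[Y_r=s]\Big). \tag{6}
$$

Every coefficient on the right is nonnegative. This is clear if $s=1$ or $q_s=0$. Otherwise $z_s>0$. The loads are sorted and sum to at most one, so $1-z_r\ge(s-1)z_s$ for each $r<s$. Consequently
$$
B_r\Pr[Y_r=s]=\frac{P\,q_s\Pi_s}{1-z_r}=B_s\Pi_s\,\frac{z_s-a_s}{1-z_r}\le\frac{B_s\Pi_s}{s-1}.
$$
Summing over $r<s$ shows that (6) is nonnegative, which proves (4).

**Summation over steps.** When $P^*_tP^w_t>0$, define
$$
\Omega^\lambda_t=\frac{P^*_tP^w_t}{P^\lambda_t}
=\prod_s\Big(\frac{\lambda}{1-\zeta^w_{t,s}}+\frac{1-\lambda}{1-\zeta^*_{t,s}}\Big)^{-1},
$$
and otherwise put $\Omega_t^\lambda=0$. This sequence is nonincreasing in $t$, and $\Omega_t^\lambda\ge P^*_tP^w_t$. By (1), (4) and summation by parts, using $U_0^\lambda=0$ and $U_t^\lambda\ge0$,
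$$
\begin{aligned}
\mathbb E[\langle g(w),w^*-w\rangle\mid\phi]
&\ge\int_0^1\sum_t(N+1-t)\,\Omega^\lambda_{t-1}(U^\lambda_t-U^\lambda_{t-1})\,d\lambda\\
&\ge\sum_tP^*_{t-1}P^w_{t-1}\int_0^1U^\lambda_t\,d\lambda .
\end{aligned}
$$

Finally,
$$
\prod_{j\ne s}(1-\zeta^\lambda_{t,j})\ge1-\sum_{j\ne s}\zeta^\lambda_{t,j}\ge\zeta^\lambda_{t,s}.
$$
The integral of the right side is $(\zeta^*_{t,s}+\zeta^w_{t,s})/2\ge|\Delta_{t,s}|/2$. Hence $\int_0^1U_t^\lambda\,d\lambda\ge\|\Delta_t\|_3^3/4$. ∎

### A.5 Proof of Lemma 4

Let $J(w)=\mathbb E\langle g(w),w^*-w\rangle$. Under each assumption we show that $J\ge0$ and that $J$ controls $L$.

**Assumption 1.** Fix $\phi$ and put $D=\sum_tP^*_{t-1}P^w_{t-1}\|\Delta_t\|_1^3$. Take any $\xi>0$ with $\xi^5\ge16D$. We show by induction on $t$ that $\|\Delta_t\|_1\le\xi/2$ whenever $P^*_{t-1}\ge\xi$.

By the induction hypothesis, or because $\Delta_0=0$, we have $P^w_{t-1}\ge P^*_{t-1}-\|\Delta_{t-1}\|_1\ge\xi/2$. Hence $\|\Delta_t\|_1^3\le2D/\xi^2\le\xi^3/8$, as required.

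Since $\|\Delta_t\|_1\le2$ always, it follows that $P^*_{t-1}\|\Delta_t\|_1\le2\xi$ for every $t$. Lemma 3 gives $\mathbb ED\le4S^2J(w)$. By Jensen's inequality,
$$
L(w)\le4N\big(4S^2J(w)\big)^{1/5}. \tag{7}
$$

**Assumption 2.** At step $t$, call the cascades 1 and 2 in the order of $\pi^w_t$. Replace the inner sum in (1) by
$$
(1-q^w_{t,2})\big(\mathbf 1[y_t=1]-q^w_{t,1}\big)\phi_{t,1}
+\big(\mathbf 1[y_t=2]-q^w_{t,2}\mathbf 1[y_t\ne1]\big)\phi_{t,2}.
$$
Changing $y_t$ from 1 to 2 changes the inner product of this vector with $w^*-w$ by $(1-q^w_{t,2})(\Delta_{t,2}-\Delta_{t,1})$. This is nonnegative if $\pi_t^*$ ranks 2 first. We therefore get a lower bound by drawing $y_t$ from $p(q^*_t,\pi^w_t)$.

By (3), the contribution of step $t$, given $\phi$, is then at least
$$
(N+1-t)\sum_sC_{t,s}\,\Delta_{t,s}\big(\Delta_{t,s}-(1-q^w_{t,s})\Delta_{t-1,s}\big),
$$
where
$$
C_{t,1}=(1-\zeta^w_{t-1,1})(1-\zeta^w_{t,2})(1-\zeta^*_{t-1,2}),\qquad
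C_{t,2}=P^w_{t-1}(1-\zeta^*_{t,1}).
$$
Each summand is at least $\frac12C_{t,s}(\Delta_{t,s}^2-\Delta_{t-1,s}^2)$.

Consider a cascade $s$ with rival $r$. Whichever rank $s$ has, its coefficient at step $t$ lies between $P^w_t(1-\zeta^*_{t,r})$ and $P^w_{t-1}(1-\zeta^*_{t-1,r})$. Its coefficients are thus nonincreasing in $t$ and at least $\eta^3$. Summation by parts gives $J(w)\ge\frac{\eta^3}2\mathbb E\sum_t\|\Delta_t\|_2^2$. By Cauchy–Schwarz,
$$
L(w)\le2\sqrt{NJ(w)/\eta^3}. \tag{8}
$$

**The algorithm.** In both cases $\|g(w)\|_2\le2N^3$, and $\mathcal W$ has diameter at most $2S$. Start at $w_1=0$. For $i=1,\dots,m$, compute $g_i=g(w_i)$ from a fresh history, and let $w_{i+1}$ be the Euclidean projection of $w_i+Sg_i/(N^3\sqrt m)$ onto $\mathcal W$. The regret bound for projected gradient ascent [Zinkevich, 2003] holds for arbitrary bounded vectors $g_i$, and gives
$$
\sum_{i=1}^m\langle g_i,w^*-w_i\rangle\le4SN^3\sqrt m .
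$$
A uniformly chosen iterate $\hat w$ therefore has $\mathbb EJ(\hat w)\le4SN^3/\sqrt m$. Since $J\ge0$, Markov's inequality together with (7) or (8) proves the lemma for a polynomially large $m$. ∎

### A.6 Proof of Lemma 5

Write $q=\hat q$. If $k\le1$, then $h=0$. The rankings can then disagree only if a non-heavy cascade is a candidate, so $e_w\le S\gamma$ and the lemma holds.

Assume $k\ge2$, and extend the definition of $c_j$ to $j=0$ and $j=k$. Let $p'_s=q_s\prod_{i<s}(1-q_i)$ for $1\le s\le k$. By the definition of $\bar s$, we have $c_0=\sum_s(s-\bar s)p'_s=0$. Clearly $c_k=0$ and $c_j\le S$.

If $j+1\ge\bar s$, all terms of $c_j$ are nonnegative. Otherwise some $s>j$ has $p'_s>0$, so $\prod_{i\le j}(1-q_i)>0$. In that case
$$
c_j\prod_{i\le j}(1-q_i)=\sum_{s>j}(s-\bar s)p'_s=\sum_{s\le j}(\bar s-s)p'_s\ge0 .
$$

**(a)** Let $\Pi_s$ be the product of $1-q_i$ over all cascades, heavy or not, that precede $s$ in $\pi^*$. Then $\mathbb ER_j=(1-q_j)\Pi_j-\Pi_{j+1}$. This is at least zero if $j$ precedes $j+1$ in $\pi^*$, and at most zero otherwise.

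Heavy cascades have nonempty active sets. So for $u\in\mathcal R$, the quantity $\langle u,\phi_j-\phi_{j+1}\rangle$ obeys the same sign rule. The denominators in (2) are positive and $c_j\ge0$, so every term of $\mathbb E\langle h,u\rangle$ is nonnegative.

**(b)** The weights satisfy $c_{s-1}=(s-\bar s)q_s+(1-q_s)c_s$. If $y=s$ is heavy, then
$$
\langle h,w\rangle=\sum_jc_jR_j=\frac{(1-q_s)c_s-c_{s-1}}{q_s}=\bar s-s .
$$
For any other outcome, $\langle h,w\rangle=0$. Denote this function of the outcome by $f(y)$, and note that $|f|\le S$.

Draw the candidate set. Let $y$ be its winner under $\pi^*$, and let $y'$ be its first heavy member under $\pi^w$, or $0$ if there is none. Then $\mathbb Ef(y')=0$.

If all candidates are heavy, $y'$ is the winner under $\pi^w$, and $f(y)-f(y')\le-\mathbf 1[y\ne y']$. A non-heavy candidate occurs with probability at most $S\gamma$. Therefore
$$
\mathbb Ef(y)\le-e_w+(2S+1)S\gamma\le-e_w+3S^2\gamma. \qquad∎
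$$

### A.7 Proof of Lemma 6

We use the shallow-cut ellipsoid method [Grötschel et al., 1988, Section 3.3] in the following form. Let $\mathcal K\subset\mathbb R^d$ be a cube of side $\kappa$ inside the ball of radius $S$ about the origin. The method maintains an ellipsoid $\mathcal E\supseteq\mathcal K$. In each iteration it accepts a halfspace containing $\mathcal K$ whose boundary meets the copy of $\mathcal E$ shrunk about its center by the factor $d+1$. It can accept at most $\mathrm{poly}(d,\log(S/\kappa))$ such halfspaces. We describe the steps in real arithmetic; the usual rounding from that reference applies.

**Preserving the loads.** The seminorm $\|u\|_\circ=\mathbb E_\circ\sum_s|\langle u,\phi_s\rangle|$ satisfies $L(w)=\|w-w^*\|_\circ$. On $\mathcal W-\mathcal W$, the contribution of one history is at most $2N$ and is $N$-Lipschitz in the $\ell_1$ norm. By Hoeffding's inequality and a net, polynomially many histories give an empirical seminorm $\|\cdot\|_{\rm emp}$ that is uniformly within $\sigma$ of $\|\cdot\|_\circ$ on this set, with probability $1-\delta/3$. Put
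$$
\mathcal C=\{w\in\mathcal W:\|w-\hat w\|_{\rm emp}\le3\sigma\}.
$$
This convex set has an efficient separation oracle. Since $\tau\le\sigma$, it contains every $w\in\mathcal W$ with $L(w)\le\sigma$, and all its members have $L(w)\le5\sigma$.

**A cube of solutions.** The cone $\mathcal R$ is defined by finitely many inequalities $\langle a,u\rangle\ge0$ with $a\in\{0,\pm1\}^d$, including those for nonnegativity.

All of them can be made strict. Add $\alpha N^{-s}$ to every coordinate of $w^*$ belonging to cascade $s$, for small $\alpha>0$. Strict inequalities remain strict. If $s$ wins a tie against $r$, then $s<r$, and $|A|N^{-s}>|A'|N^{-r}$ because $1\le|A|$ and $|A'|<N$.

By scaling, the system $\langle a,u\rangle\ge1$ is feasible. It has a vertex, whose coordinates are at most $d!$ by Cramer's rule. The cube of half-side $1/d$ around this vertex lies in $\mathcal R$. Dividing it by $4N\,d!$ gives a cube $\mathcal K_0\subseteq\mathcal R\cap[0,1/(2N)]^d\subseteq\mathcal W$. Set
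$$
\mathcal K=\Big(1-\frac{\sigma}{2N}\Big)w^*+\frac{\sigma}{2N}\mathcal K_0 .
$$
Every point of $\mathcal K$ has $L\le\sigma$, so $\mathcal K\subseteq\mathcal R\cap\mathcal C$. The ellipsoid method for $\mathcal K$ therefore lasts at most $I=\mathrm{poly}(d,\log(1/\sigma))$ iterations, whatever the precision of $w^*$.

**One iteration.** Choose
$$
\gamma=\frac{\sigma}{3NS^2},\qquad
\beta=\frac{\sigma\delta}{3INS^2d^3},\qquad
F=\frac{6S}{\gamma\beta},\qquad
\tau=\frac{\sigma^2}{64NF^2}.
$$
Let the current ellipsoid be $\mathcal E=\{b+Bx:\|x\|_2\le1\}$. Draw $x$ uniformly from $[-1,1]^d$ and put $w=b+Bx/(2d^2)$. This point lies in the shrunken ellipsoid, so any hyperplane through $w$ with $\mathcal K$ on one side is an admissible cut. If $w\notin\mathcal C$, use the separation oracle of $\mathcal C$.

Otherwise, call a step *separated* if
$$
|\langle w,a\rangle|\ge\beta\|B^\top a\|_2
$$
for every $a=\phi_s-\phi_r$ with $s\ne r$ heavy. These vectors $a$ are nonzero and do not depend on $w$. Condition on all coordinates of $x$ except one at which $B^\top a$ is largest in absolute value. This shows that a given pair fails the test with probability at most $2d^3\beta$.

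The $\mathbb E_\circ$-mass of unseparated steps thus has expectation at most $NS^2d^3\beta$. By Markov's inequality and a union bound, it is at most $\sigma$ in every iteration, with probability $1-\delta/3$.

Define $h$ by (2) on separated steps, and put $h=0$ elsewhere. For $u\in\mathcal E$ we have $|\langle u-w,a\rangle|\le2\|B^\top a\|_2$. On separated steps this gives $|\langle u,a\rangle/\langle w,a\rangle|\le3/\beta$. At most two of the $R_j$ are nonzero, and each is at most $1/\gamma$ in absolute value. Hence
$$
|\langle h,u\rangle|\le F\qquad\text{for all }u\in\mathcal E. \tag{9}
$$

Let $\bar h$ be the value of $\mathbb E_\circ h$ when, at each open step, the outcome used in $h$ is redrawn from $p(\hat q,\pi^*)$. By (9) and Lemma 2,
$$
|\langle\mathbb E_\circ h-\bar h,u\rangle|\le2F\,H(\hat w)\le4F\sqrt{N\tau}=\sigma/2
\qquad(u\in\mathcal E).
$$

Estimate $\mathbb E_\circ h$ by its average $\tilde h$ over fresh histories. By (9), $\langle h,b\rangle$ and the $d$ coordinates of $B^\top h$ are bounded by $F$ at each step. Hoeffding's inequality shows that polynomially many histories ensure
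$$
|\langle\tilde h-\bar h,u\rangle|\le\sigma\qquad(u\in\mathcal E)
$$
in all iterations, with probability $1-\delta/3$. There are now two cases.

- If $\langle\tilde h,w\rangle<-2\sigma$, Lemma 5(a) gives $\langle\tilde h,u\rangle\ge-\sigma>\langle\tilde h,w\rangle$ for all $u\in\mathcal K$. Cut through $w$ with normal $\tilde h$.
- Otherwise, output $w$. Here $\langle\bar h,w\rangle\ge-3\sigma$. Apply Lemma 5(b) on separated steps and $e_w\le1$ on the others. This gives
$$
\mathbb E_\circ e_w\le3\sigma+3NS^2\gamma+\sigma=5\sigma .
$$

The algorithm must output a vector within $I$ iterations. That vector lies in $\mathcal C$, so $L(w)\le5\sigma$. ∎

### A.8 Proof of Theorem 2

Put $\sigma=\epsilon^2/(196N^3)$. At each node, run Lemma 4 with the accuracy $\tau$ required by Lemma 6, and then run Lemma 6. Give each run failure probability $\delta/(2N)$.

Compare $p^*$ with $p^w$ through the intermediate laws $p(\hat q,\pi^*)$ and $p(\hat q,\pi^w)$. Lemma 2(b) gives
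$$
\mathrm{TV}(p^*,p^w)\le\|q^*-\hat q\|_1+e_w+\|\hat q-q^w\|_1 .
$$
By Lemma 2(c) and Lemma 6,
$$
\mathbb E_\circ\mathrm{TV}(p^*,p^w)\le2H(\hat w)+H(w)+5\sigma\le14\sqrt{N\sigma}=\epsilon/N .
$$
Lemma 2(a) now bounds the total variation error of the whole model by $\epsilon$. Each node's output lies in $\mathcal W$, so the learner is proper. ∎
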